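# On Sinkhorn's Algorithm and Polymatroids: Approximate Balancing in Every Coordinate with Nearly Linear Query Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qu, Galichon, Gao, and Ugander showed that Sinkhorn's algorithm for matrix balancing fits the scores of a Luce choice model to observed choice counts. We extend the algorithm from matrices to arbitrary polymatroids. Items arrive in a Plackett–Luce order and receive their marginal ranks. The scores are adjusted until the expected allocation matches a positive target or, if the target is infeasible, the lexicographically optimal base for that target.

Our main result is a randomized algorithm that, for a polymatroid on $m$ items, matches this base within a factor $e^{\pm\varepsilon}$ in *every coordinate*. It makes $\tilde O(m/\varepsilon^2)$ evaluations of the rank function in $\tilde O(1/\varepsilon)$ adaptive rounds. Here $\tilde O$ hides powers of the logarithms of $m$, $1/\varepsilon$, and the spread of the input. With polynomially many evaluations, $\Omega(1/\varepsilon)$ rounds are necessary on instances of size polynomial in $1/\varepsilon$. The same upper bounds, with no dependence on the spread, hold for approximating every coordinate of the minimum-norm base of a polymatroid, and for finding a $(1-\varepsilon)$-approximate densest subset of a non-negative normalized supermodular function.

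## 1. Introduction

In the Luce choice model, a decision maker picks an item from a menu with probability proportional to its score. Qu et al. (2023) observed that estimating the scores is a matrix balancing problem, and that the classical estimation procedures are instances of Sinkhorn's algorithm. In the language of choice, one iteration reads

$$
s_j\ \leftarrow\ s_j\cdot\frac{\text{target share of item }j}{\text{current share of item }j}. \tag{1}
$$

Their convergence analysis rests on the fact that the Jacobian of the shares with respect to the log-scores is a graph Laplacian.

No matrix appears in (1), so the update can be tried on other allocation rules. A Luce choice is the first item of the menu in a Plackett–Luce ranking. Suppose instead that we go down the whole ranking and give each item its marginal contribution to a monotone submodular function. Depending on the function, the result is a top-$k$ selection, a vector of positional scores, a random minimum spanning tree, or an allocation of shared capacity by random priority. The expected outcome always lies in the base polytope of a *polymatroid*.

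This leads to three questions.

1. Does (1) still work, and what does it compute when the target is infeasible?
2. How does the number of iterations depend on the dimension and on the accuracy? Qu et al. ask about this trade-off for matrices.
3. Shares are now averages over $m!$ rankings. Can the method be run efficiently when we can only evaluate the submodular function?

Our first set of contributions, in Sections 4 and 5.1, concerns the iteration itself. The Laplacian structure holds for every polymatroid. For every positive target, the geometric means of the shares generated by (1) converge to the lexicographically optimal base $b^*$ of Fujishige (1980), which equals the target whenever the target is feasible. Relative error $\varepsilon$ in every coordinate is reached after $\tilde O(\varepsilon^{-2})$ iterations. With a small regularization, the same is true of the last iterate (Theorem 1). These bounds involve no connectivity parameter and depend only polylogarithmically on the dimension and on the spread of the input.

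Our main contribution, in Sections 5.2–5.4, is an accelerated algorithm that works with sampled shares. It attains the same entrywise accuracy with $\tilde O(m/\varepsilon^2)$ function evaluations in $\tilde O(1/\varepsilon)$ rounds (Theorem 2). Among algorithms making polynomially many evaluations, this number of rounds is optimal in the worst case up to logarithmic factors (Theorem 3).

The base $b^*$ is a central object in submodular optimization, so the result has consequences outside choice modeling. We obtain nearly linear query bounds for a relative approximation of the entire minimum-norm base of a polymatroid (Corollary 1), and for the densest supermodular subset problem (Corollary 2). We know of no earlier algorithm with nearly linear query complexity for either problem.

## 2. Related Work

### 2.1. Matrix Balancing and Choice Modeling

For matrices with feasible marginals, Sinkhorn's algorithm reaches $\ell^1$ error $\varepsilon$ in $\tilde O(\varepsilon^{-2})$ iterations (Altschuler et al. 2017, Chakrabarty and Khanna 2021). Qu et al. (2023) and He (2026) give linear rates in terms of spectral gaps when finite scalings exist. Wang (2026) proves an $O(1/t)$ rate when only limit scalings exist. For infeasible marginals, Hayashi et al. (2022) describe the limit through the polymatroid of the matrix. Second-order methods have a better dependence on $\varepsilon$ (Allen-Zhu et al. 2017, Cohen et al. 2017). All of these results concern explicit matrices.

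The shares we study are the weighted Shapley values of a cost game (Kalai and Samet 1987). Monderer et al. (1992) proved that weighted values fill the core of a convex game, so the existence of balancing scores is essentially known. Our subject is their computation. Iterations like (1) have been used for sampling without replacement (Yates and Grundy 1953) and for mixed logit demand (Berry et al. 1995). Our regularization is the one used in unbalanced optimal transport (Chizat et al. 2018).

### 2.2. Polymatroids and Submodular Optimization

The lexicographically optimal base encodes the principal partition of a polymatroid (Fujishige 1980). For a uniform target it is the minimum-norm base, which is also the egalitarian solution of Dutta and Ray (1989). It can be found by submodular minimization, for which the cutting plane method of Lee et al. (2015) uses $\tilde O(m^2)$ evaluations.

Faster algorithms are known for *additive* error $\varepsilon$ times the range of the function (Axelrod et al. 2020, Chakrabarty et al. 2023). Such a guarantee gives no relative accuracy on a group of items whose total share is below $\varepsilon$, and a densest subset may be such a group.

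Chekuri et al. (2022) introduced the densest supermodular subset problem and analyzed iterative peeling for it. Their bound contains a width parameter that can be of order $m$. Harb et al. (2023) showed that peeling converges to the whole lexicographically optimal base. Bounds without a width are known for explicit graphs; see Nguyen and Ene (2024). Table 1 summarizes the results for general functions.

**Table 1.** Results in the evaluation oracle model. The width $\omega\le m$ is the largest marginal value divided by the optimal density.

| | Problem | Accuracy | Cost |
|---|---|---|---|
| Axelrod et al. (2020) | submodular minimization | additive | $\tilde O(m/\varepsilon^2)$ queries and rounds |
| Chakrabarty et al. (2023) | submodular minimization | additive | $\tilde O(m^2/\varepsilon^2)$ queries, $\tilde O(m^{1/3}\varepsilon^{-2/3})$ rounds |
| Chekuri et al. (2022) | densest subset | relative | $\tilde O(\omega/\varepsilon^2)$ passes, each peeling all $m$ items |
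| This paper | balancing, minimum-norm base, densest subset | relative, in every coordinate | $\tilde O(m/\varepsilon^2)$ queries, $\tilde O(1/\varepsilon)$ rounds |

Several of our tools come from elsewhere:

- Curvature bounds for randomly perturbed maxima appear in Abernethy et al. (2015).
- Our level set argument resembles that of Agrawal et al. (2018) for proportional allocation.
- The moment bound in Lemma 2 uses the argument of Khas'minskii (1959). Liben-Nowell et al. (2012) earlier gave a polynomial-time relative approximation of the unweighted Shapley value of a convex game.
- The inner loop of Algorithm 2 modifies accelerated stochastic mirror descent (Lan 2012), with a mirror map similar to that of Ghai et al. (2020).
- The lower bound adapts the nested matroids of Chakrabarty, Chen, and Khanna (2021).

## 3. Preliminaries on Polymatroids and Ranking Models

Let $V=[m]$ with $m\ge2$, and write $x(S)=\sum_{j\in S}x_j$. Products, quotients, exponentials, and logarithms of vectors are taken entrywise. The symbol $\|\cdot\|$ always denotes the maximum norm.

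### 3.1. Polymatroids

A *rank function* is a nondecreasing submodular function $r:2^V\to\mathbb R$ with $r(\emptyset)=0$. We write $r(j)=r(\{j\})$ and $r(j\mid S)=r(S\cup\{j\})-r(S)$. Its *bases* are the points of

$$
B(r)=\{b\in\mathbb R^m:\ b(S)\le r(S)\text{ for all }S,\ \ b(V)=r(V)\}.
$$

A set $S$ is *tight* for $b$ if $b(S)=r(S)$. An ordering of $V$ defines a *greedy base*, in which $j$ receives $r(j\mid\text{predecessors of }j)$. The greedy bases are the vertices of $B(r)$, and ordering the items by decreasing $u_j$ maximizes $\langle u,b\rangle$ over $B(r)$ (Edmonds 1970).

We use the following theorem of Fujishige (1980). For every $q>0$ there is exactly one base $b^*$ for which all the sets $\{j:b^*_j/q_j\le a\}$ are tight, and it minimizes $\sum_jb_j^2/q_j$ over $B(r)$. This is the *lexicographically optimal base*. If $q\in B(r)$, then $b^*=q$.

### 3.2. The Polymatroid Balancing Problem

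An instance has rank functions $r_1,\dots,r_n$, called *rows*, positive weights $A_{ij}$, and a target $q>0$. The case of one row with $A\equiv1$ already covers every polymatroid. We allow several rows in order to include all matrices.

Given log-scores $u\in\mathbb R^m$, draw independent standard exponential variables $E_j$. In row $i$, item $j$ arrives at time $E_j/(A_{ij}e^{u_j})$. The order of arrival is a Plackett–Luce ranking. The *share* $\phi_j(u)$ is the expected amount that $j$ receives in the resulting greedy bases, summed over the rows. Thus $\phi(u)\in B(r)$ for $r=\sum_ir_i$. The problem is the following.

> Find $u$ such that $\phi(u)$ is close, in every coordinate, to the lexicographically optimal base $b^*$ of $r$ for the target $q$.

**Assumption 1 (Normalization).** We have $r(V)=q(V)=1$. The *spread* $\kappa$ is a number such that $q_j\ge1/\kappa$, $r(j)\ge1/\kappa$, and $A_{ij}\le\kappa A_{ik}$ for all $i,j,k$.

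This assumption is in force except in Theorem 3 and the corollaries. It can always be arranged by deleting items of rank zero and rescaling. Note that $\kappa\ge m$. The tight set $T=\{k:b^*_k/q_k\le b_j^*/q_j\}$ gives $r(j)\le b^*(T)\le b^*_j/q_j$, and therefore

$$
b_j^*\ge\kappa^{-2}. \tag{2}
$$

A *query* evaluates one row at one set. A *round* is a batch of queries chosen before any of them is answered. We assume exact real arithmetic. For an accuracy $0<\varepsilon\le1$, we write

$$
L=7\log(2\kappa/\varepsilon),\qquad \lambda_*=\frac{\varepsilon^2}{6L^2},\qquad v^*=\log(q/b^*).
$$

## 4. Connecting Polymatroids and Matrix Balancing

### 4.1. Matrix Balancing as a Special Case

Consider a non-negative matrix $A$ with row targets $p$. Let $r_i(S)=p_i$ if $S$ meets the support of row $i$, and let $r_i(S)=0$ otherwise. Weights outside the support do not affect the shares, so any positive value can be used there. With $s=e^u$,

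$$
\phi_j(u)=\sum_ip_i\frac{A_{ij}s_j}{(As)_i}.
$$

This is the $j$th column sum after the rows have been normalized, so (1) is one full Sinkhorn iteration.

Conversely, by Möbius inversion every row can be written as

$$
r_i(S)=\sum_{C\ne\emptyset}p_{iC}\mathbf 1\{S\cap C\neq\emptyset\}
$$

with real coefficients. Greedy bases are linear in the rank function, and the term for $C$ rewards the first item of $C$ to arrive. Hence

$$
\phi=\nabla\Phi,\qquad \Phi(u)=\sum_{i,C}p_{iC}\log\sum_{j\in C}A_{ij}e^{u_j}. \tag{3}
$$

Polymatroid balancing is therefore matrix balancing with exponentially many rows, whose targets may be *negative*. For example, $r(S)=\min\{|S|,2\}$ on three items has coefficient $1$ on each pair and $-1$ on the triple. Submodularity supplies the structure that positivity supplies for matrices. All proofs are in the Appendix.

**Lemma 1 (Substitution Structure).**

(a) The map $\phi$ is smooth, positive, and invariant under adding a constant to $u$. Its Jacobian $H$ is a graph Laplacian with $H_{jj}<\phi_j$. In particular, $0\preceq H\preceq2\operatorname{diag}(\phi)$.

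(b) The function $e^{-u_j}\phi_j(u)$ is nonincreasing in every coordinate. Hence $\mathcal S(u)=u+\log q-\log\phi(u)$ preserves order, commutes with adding constants, and is nonexpansive. The map $\log\phi$ is $2$-Lipschitz.

(c) If $h_j=\max_kh_k$, then $\phi_j(u+h)\ge\phi_j(u)$. If $h_j=\min_kh_k$, then $\phi_j(u+h)\le\phi_j(u)$.

### 4.2. Sinkhorn's Algorithm for Polymatroids

> **Algorithm 1 (Sinkhorn's Algorithm for Polymatroids).** Given $\lambda\ge0$, start at $u^{(0)}=0$ and repeat $u^{(t+1)}=\mathcal S(u^{(t)})/(1+\lambda)$.

For $\lambda=0$ this is (1). The classical existence and convergence theorems carry over. Part (a) below is a version of the theorem of Monderer et al. (1992).

**Proposition 1 (Existence and Linear Convergence).**

(a) The equation $\phi(u)=q$ has a solution if and only if $q$ lies in the relative interior of $B(r)$.

(b) If $q(S)<r(S)$ for every nonempty $S\ne V$, then Algorithm 1 with $\lambda=0$ converges linearly to a solution.

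For $\lambda>0$ the iteration is a contraction. Its fixed point $u_\lambda$ is the unique solution of $\phi(u)=qe^{-\lambda u}$. Define the residual

$$
\operatorname{res}_\lambda(u)=\|\log q-\lambda u-\log\phi(u)\|.
$$

The contraction gives

$$
\lambda\|u-u_\lambda\|\le\operatorname{res}_\lambda(u),\qquad \lambda\|u_\lambda\|\le3\log\kappa. \tag{4}
$$

The second bound is the first one at $u=0$. There each item arrives first with probability at least $1/(m\kappa)$, so $\phi_j(0)\ge\kappa^{-3}$.

## 5. Entrywise Convergence and Complexity of Polymatroid Balancing

### 5.1. Entrywise Convergence

The linear rate in Proposition 1 can be arbitrarily slow. The next result needs neither feasibility nor connectivity.

**Theorem 1 (Entrywise Convergence).** Suppose Assumption 1 holds, and let $0<\varepsilon\le1$.

(a) For $\lambda=0$ and every $t\ge1$,

$$
\Big\|\frac1t\sum_{k<t}\log\phi(u^{(k)})-\log b^*\Big\|=\Big\|\frac{u^{(t)}}t-v^*\Big\|\le\varepsilon+\frac{6L^2}{\varepsilon t}.
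$$

(b) For every $\lambda>0$,

$$
\|\log\phi(u_\lambda)-\log b^*\|=\|\lambda u_\lambda-v^*\|\le\varepsilon+\frac{6\lambda L^2}{\varepsilon}.
$$

(c) For $\lambda=\lambda_*$ and $t\ge(2/\lambda_*)\log(L/(\lambda_*\varepsilon))$, we have $\|\log\phi(u^{(t)})-\log b^*\|\le3\varepsilon$.

Part (a) gives a meaning to the divergence of Sinkhorn's algorithm on an infeasible problem. The exponential growth rate of each score identifies the corresponding coordinate of $b^*$.

### 5.2. Estimating the Shares

A single greedy base is a poor estimate of $\phi$, because an item may earn its share only on the rare occasions when it arrives early. To remove this source of variance, we fix the arrival times of the other items and integrate over the arrival time of the item itself.

**Lemma 2 (Share Estimates).** For any $u$ and positive integers $N,K$, one round of $2m(K+1)N$ queries to each row gives an unbiased estimate $\hat\phi$ of $\phi(u)$ with the following properties. With $\bar\phi_j=\phi_j(u)+2^{-K}$ and $0<a\le1$,

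$$
\operatorname{Var}\hat\phi_j\le\frac{8\bar\phi_j^2}{N},\qquad
\Pr\big(|\hat\phi_j-\phi_j(u)|>a\bar\phi_j\big)\le2e^{-Na^2/20}.
$$

### 5.3. Acceleration with Sampled Shares

The point $u_\lambda$ minimizes the convex function

$$
F(u)=\Phi(u)+\lambda^{-1}\sum_jq_je^{-\lambda u_j}.
$$

Three difficulties stand in the way of a standard accelerated method.

- The minimizer can be at distance of order $1/\lambda$. We lower $\lambda$ in *stages* and rescale $u$, so that each stage has to move only $\tilde O(1/\varepsilon)$.
- The curvature is controlled only while the shares stay bounded. We lower any item with an excessive share at maximal speed, which by Lemma 1(c) stops its share from growing.
- A small optimality gap controls only the average error. We run *phases* with increasing $\ell^1$ penalties, so that the noise in each phase is proportional to the error still to be corrected.

Fix a failure probability $\delta$ and a sufficiently large absolute constant $C$. Set

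$$
\alpha=\frac1{20L},\qquad\zeta=(\varepsilon\delta/\kappa)^C,\qquad P=\lceil\log(1/\zeta)\rceil,\qquad\eta=\frac{\varepsilon}{64P}.
$$

All estimates use Lemma 2 with $K=\lceil\log_2(2\kappa^4)\rceil$ and $N=\lceil20\cdot43^2\,\eta^{-1}\log(2/\zeta^2)\rceil$.

> **Algorithm 2 (Accelerated Balancing).** Let $\lambda$ be the least number of the form $\lambda_*(1+\alpha)^J$, with $J$ an integer, that is at least $20L$. Estimate $\phi(0)$ and put $u^0=\log(q/\hat\phi)/\lambda$. Repeat the following stage.
>
> 1. Set $w=qe^{-\lambda u^0}$ and $|h|_w=\sum_jw_j|h_j|$. Set
> $$\Delta=\frac2\lambda\min\Big\{\frac15,\,6L\sqrt{6\lambda}\Big\},\qquad Q=u^0+[-\Delta,\Delta]^m,$$
> $$\tau=\frac1{1+8\Delta},\qquad T=\Big\lceil\frac4\tau+\frac{35}\eta\log\Big(1+\frac2\zeta\Big)\Big\rceil.$$
> 2. Starting from $u=u^0$, replace $u$ by Phase$(u,8k\eta)$ for $k=1,\dots,P$.
> 3. If $\lambda=\lambda_*$, return $u$. Otherwise set $u^0\leftarrow(1+\alpha)u$ and $\lambda\leftarrow\lambda/(1+\alpha)$.
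>
> **Phase$(x_0,\theta)$.** Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(h)=1/(|h|+\zeta\Delta)$. Let $\mathcal B$ be the Bregman divergence of $z\mapsto\sum_jw_j\psi(z_j-x_{0,j})$. Put $z_0=x_0$. For $t=0,\dots,T-1$:
>
> 1. Estimate the shares at $y_t=(1-\tau)x_t+\tau z_t$, and put $\hat g_t=\hat\phi-qe^{-\lambda y_t}$.
> 2. Let $z_{t+1}$ minimize $\langle\hat g_t,z\rangle+(\theta+\eta)|z-x_0|_w+35\,\mathcal B(z,z_t)$ over $z\in Q$.
> 3. Put $\tilde x=(1-\tau)x_t+\tau z_{t+1}$. Set $x_{t+1,j}=x_{t,j}-1/4$ if $\hat\phi_j>8w_j$, and $x_{t+1,j}=\tilde x_j$ otherwise.
>
> Return $x_t$ for a uniformly random $t\in\{0,\dots,T-1\}$.

The minimization in a phase separates over the coordinates and has a closed form.

**Theorem 2 (Query and Round Complexity).** Suppose Assumption 1 holds. Let $0<\varepsilon\le1/20$, $0<\delta\le1/2$, and $\Lambda=\log(\kappa/(\varepsilon\delta))$. Algorithm 2 makes $O(m\Lambda^8/\varepsilon^2)$ queries to each row, in $O(\Lambda^5/\varepsilon)$ rounds. With probability at least $1-\delta$, its output satisfies

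$$
\|\log\phi(u)-\log b^*\|\le4\varepsilon,\qquad\|\lambda_*u-v^*\|\le3\varepsilon.
$$

The output thus gives both a numerical estimate $qe^{-\lambda_*u}$ of $b^*$ and a Plackett–Luce lottery over priorities that approximately implements $b^*$. We have not optimized the constants or the powers of $\Lambda$.

In the next two results, $0<\varepsilon\le1/2$, the success probability is at least $1-1/m$, and $\tilde O$ hides only powers of $\log(m/\varepsilon)$.

**Corollary 1 (Minimum-Norm Base).** For any rank function, a randomized algorithm computes every coordinate of the minimum-norm base within a factor $e^{\pm\varepsilon}$, using $\tilde O(m/\varepsilon^2)$ queries in $\tilde O(1/\varepsilon)$ rounds.

**Corollary 2 (Densest Supermodular Subset).** Let $f\ge0$ be supermodular with $f(\emptyset)=0$. A randomized algorithm finds a nonempty $S$ with

$$
\frac{f(S)}{|S|}\ge(1-\varepsilon)\max_{X\neq\emptyset}\frac{f(X)}{|X|},
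$$

using $\tilde O(m/\varepsilon^2)$ queries in $\tilde O(1/\varepsilon)$ rounds.

### 5.4. A Lower Bound on the Number of Rounds

**Theorem 3 (Lower Bound).** Let $\varepsilon$ be sufficiently small, and put $R=\lfloor1/(12\varepsilon)\rfloor$ and $m=8R^6$. Consider any randomized algorithm that makes at most $e^{R/32}$ queries in at most $R-2$ rounds. There is a sum of two loopless matroid rank functions on $m$ items for which, with probability greater than $1/2$, the algorithm fails to approximate every coordinate of the minimum-norm base within a factor $e^{\pm\varepsilon}$.

**Remark 1 (Scope of the Lower Bound).** These instances have a uniform target and, after normalization, spread $m$. Given balancing scores, Lemma 2 estimates their shares in one more round. Hence finding the scores also takes $\Omega(1/\varepsilon)$ rounds. The theorem concerns rounds only. We do not claim that the factor $\varepsilon^{-2}$ in the query bound is optimal.

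## 6. Conclusion

Reading Sinkhorn's algorithm as a method for matching choice shares removes its dependence on a matrix. With Plackett–Luce rankings in place of single choices, it applies to every polymatroid and computes the lexicographically optimal base. An accelerated version attains relative accuracy in every coordinate with nearly linear query complexity and a nearly optimal number of rounds.

Two questions remain open. One is whether the query bound can be reduced to $\tilde O(m/\varepsilon)$. The other is whether the last iterate of the unregularized algorithm satisfies a bound like the one that Theorem 1(a) gives for its geometric mean.

## Appendix. Proofs

### A.1. Proof of Lemma 1

By (3), $\phi$ is smooth and $H$ is symmetric. Adding a constant to $u$ does not change the rankings, so $H\mathbf 1=0$. Each item arrives first with positive probability, so $\phi>0$.

Fix a row $i$ and write $\sigma_j=A_{ij}e^{u_j}$. Let $S_t$ be the set of items other than $j$ that have arrived by time $t$. Conditioning on the arrival time of $j$ shows that this row contributes

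$$
\int_0^\infty\sigma_je^{-\sigma_jt}\,\mathbb E\,r_i(j\mid S_t)\,dt \tag{5}
$$

to $\phi_j$. For $k\ne j$, the derivative of (5) with respect to $u_k$ is

$$
-\int_0^\infty t\sigma_j\sigma_ke^{-(\sigma_j+\sigma_k)t}\,
\mathbb E\big[r_i(j\mid S_t\setminus\{k\})-r_i(j\mid S_t\cup\{k\})\big]dt\le0. \tag{6}
$$

Hence $H$ is a Laplacian. After division by $e^{u_j}$, expression (5) has a negative derivative in $u_j$ unless it vanishes identically. This gives $H_{jj}<\phi_j$ and the monotonicity in (b). Moreover,

$$
h^THh=\sum_{j<k}|H_{jk}|(h_j-h_k)^2\le2\sum_j\phi_jh_j^2.
$$

An order-preserving map that commutes with adding constants is nonexpansive. Therefore $\log\phi(u)=u+\log q-\mathcal S(u)$ is $2$-Lipschitz. For (c), replace $h$ by $h-h_j\mathbf 1$ and use (6). $\square$

### A.2. Proof of Proposition 1

(a) Every ranking has positive probability, so row $i$ contributes a point in the relative interior of $B(r_i)$. The sum of these points lies in the relative interior of $B(r)=\sum_iB(r_i)$.

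Conversely, the greedy theorem gives $\max_{b\in B(r)}\langle b,u\rangle=\sum_{i,C}p_{iC}\max_{j\in C}u_j$. By (3), this differs from $\Phi(u)$ by a bounded amount. Let $\mathcal V$ be the linear space parallel to $B(r)$. If $q$ is in the relative interior, then $\Phi(u)-\langle q,u\rangle$ is coercive on $\mathcal V$. At a minimizer on $\mathcal V$, the gradient $\phi(u)-q$ both lies in $\mathcal V$ and is orthogonal to it, so it vanishes.

(b) Let $\bar u$ be a solution, which exists by (a). The iterates stay in a compact ball around $\bar u$. We have $u^{(t+1)}-\bar u=M_t(u^{(t)}-\bar u)$, where $M_t$ is an average of the stochastic matrices $I-\operatorname{diag}(\phi)^{-1}H$ along a segment in that ball.

These matrices have positive diagonals. By (6), their $(j,k)$ entries are positive whenever $r(j\mid S)>r(j\mid S\cup\{k\})$ for some $S$ avoiding $j$ and $k$. The graph of such pairs is connected, since a proper component $S$ would give $1=r(S)+r(V\setminus S)>q(V)=1$.

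By compactness, all these entries are at least some $c>0$. Every product of $m-1$ consecutive matrices $M_t$ then has entries at least $c^{m-1}$. Hence the intervals spanned by the coordinates of $u^{(t)}-\bar u$ are nested and shrink geometrically. $\square$

### A.3. Proof of Theorem 1

We first prove two supporting lemmas. Put $\beta=\kappa^3e^{-L}$, so that $\beta\le\varepsilon\kappa^{-4}/128$, and put $D=3L^2/\varepsilon$. The lemmas use only the conditions $r(V)=1$, $m\le\kappa$, and $A_{ij}\le\kappa A_{ik}$ from Assumption 1.

**Lemma 3 (Level Sets and Rescaling).** For all $u$, all real $c$, and all $\alpha\ge0$,

$$
\sum_{j:\,u_j>c}\phi_j(u)\ge r(\{j:u_j>c+L\})-\beta, \tag{7}
$$

$$
e^{-\alpha L}\phi_j(u)-\beta\le\phi_j((1+\alpha)u)\le e^{\alpha L}\phi_j(u)+\beta. \tag{8}
$$

*Proof.* Row $i$ orders the items by decreasing $u_j+\xi_j$, where $\xi_j=\log(A_{ij}/E_j)$. Since $\Pr(E_k/E_j>x)=1/(1+x)$, all differences $|\xi_j-\xi_k|$ are at most $L$ outside an event of probability at most $m^2\kappa e^{-L}\le\beta$. In each claim, this event costs at most $\beta r_i(V)$, and these costs sum to $\beta$.

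Outside the event, some prefix of the ranking contains $\{j:u_j>c+L\}$ and is contained in $\{j:u_j>c\}$. Prefixes are tight for the greedy base, which proves (7).

At $(1+\alpha)u$, the items are ordered by $u_j+\xi_j/(1+\alpha)$. Outside the event, the set of predecessors of $j$ therefore lies between its sets of predecessors at $u+\alpha L\mathbf e_j$ and at $u-\alpha L\mathbf e_j$. Submodularity and Lemma 1(b) give (8). $\square$

**Lemma 4 (Bounded Approximate Solutions).** For every base $b$ with entries at least $\kappa^{-2}$, there is a vector $y$ with $\|y\|\le D$ and $\|\log\phi(y)-\log b\|\le\varepsilon$.

*Proof.* Let $y$ solve $\phi(y)=be^{-\varepsilon y/D}$. It exists by contraction, and it suffices to show that $\|y\|\le D$. Write $U_c=\{j:y_j>c\}$ and $W_c=V\setminus U_c$. Every nonempty set $S$ satisfies $\beta\le(\varepsilon/8)b(S)$.

If $c\ge D/2$ and $U_c$ is nonempty, then (7) gives

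$$
b(U_{c+L})\le(e^{-\varepsilon/2}+\varepsilon/8)\,b(U_c)\le e^{-\varepsilon/4}b(U_c).
$$

If $c\le-D/2$ and $W_c$ is nonempty, then taking complements in (7) gives

$$
b(W_{c+L})\ge(e^{\varepsilon/2}-\varepsilon/8)\,b(W_c)\ge e^{\varepsilon/4}b(W_c).
$$

The resulting inequalities also hold for empty sets. Iterate each of them $k=\lfloor3L/(2\varepsilon)\rfloor$ times. Since $kL\le D/2$, both $b(U_D)$ and $b(W_{-D})$ are at most $e^{-k\varepsilon/4}<\kappa^{-2}$. So both sets are empty. $\square$

**Outline of Proof.** **I.** We split the polymatroid at a tight set and use Lemma 4 to construct barriers. **II.** We compare the iterates and the fixed points with these barriers.

**I.** Let $T$ be tight for $b^*$, and define new rows

$$
r_i'(S)=r_i(S\cap T)+r_i(S\cup T)-r_i(T).
$$

These are rank functions, and $b^*$ is a base of their sum. Let $\phi'$ and $\mathcal S'$ be the corresponding maps.

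For $j\notin T$ we have $r'_i(j\mid S)=r_i(j\mid S\cup T)$. Thus $\phi_j'\le\phi_j$, and $\phi'_j$ depends only on the coordinates outside $T$. For $j\in T$ we have $r'_i(j\mid S)=r_i(j\mid S\cap T)$. Thus $\phi'_j\ge\phi_j$, and $\phi'_j$ depends only on the coordinates in $T$.

By (2), Lemma 4 applies to the new rows and the base $b^*$. Let $y$ be the vector it provides. Since $\mathcal S'$ preserves order, for every real $c$,

$$
u\le y+c\text{ off }T\quad\Longrightarrow\quad\mathcal S(u)\le y+c+v^*+\varepsilon\text{ off }T, \tag{9}
$$

$$
u\ge y+c\text{ on }T\quad\Longrightarrow\quad\mathcal S(u)\ge y+c+v^*-\varepsilon\text{ on }T. \tag{10}
$$

**II.** Fix $j$ and take the tight set $T=\{k:v_k^*>v_j^*\}$. For $\lambda=0$, induction with (9) gives $u^{(t)}\le y+D+t(v_j^*+\varepsilon)$ off $T$. Hence $u_j^{(t)}/t\le v_j^*+\varepsilon+2D/t$.

For $u=u_\lambda$, choose $k\notin T$ maximizing $u_k-y_k$, and let $c$ be the maximum. Then (9) gives $(1+\lambda)u_k\le u_k+v_j^*+\varepsilon$. Since $u_j\le u_k+2D$, we obtain $\lambda u_j\le v_j^*+\varepsilon+2\lambda D$.

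The matching lower bounds follow in the same way from (10), with $T=\{k:v_k^*\ge v_j^*\}$. This proves (a) and (b).

For (c), inequality (4) gives $\|u^{(t)}-u_{\lambda_*}\|\le e^{-\lambda_*t/2}L/(2\lambda_*)\le\varepsilon/2$. Combine this with (b) and Lemma 1(b). $\square$

### A.4. Proof of Lemma 2

Fix a row $i$ and an item $j$, and use the notation of (5). Put

$$
X(t)=\sigma_je^{-\sigma_jt}r_i(j\mid S_t),\qquad Z=\int_0^\infty X(t)\,dt.
$$

Given the history up to time $t$, the set $S_{t+t'}$ is distributed as the union of $S_t$ and an independent copy of $S_{t'}$. By submodularity, the conditional expectation of $\int_t^\infty X$ is therefore at most $\mathbb EZ$. Integrating out the last time repeatedly gives

$$
\mathbb EZ^k=k!\,\mathbb E\int_{t_1<\dots<t_k}X(t_1)\cdots X(t_k)\,dt_1\cdots dt_k\le k!\,(\mathbb EZ)^k. \tag{11}
$$

Substitute $x=1-e^{-\sigma_jt}$ to write $Z=\int_0^1g(x)\,dx$. The function $g$ is nonincreasing and bounded by $r_i(j)$. Once the arrival times are drawn, each value of $g$ costs two queries. Draw $U$ uniformly from $(0,1)$ and put

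$$
Y=2^{-K}g(2^{-K}U)+\sum_{k=1}^K2^{-k}g\big(2^{-k}(1+U)\big).
$$

Its mean over $U$ is $Z$. The $k$th term of the sum is at most $2\int_{2^{-k-1}}^{2^{-k}}g$, so $0\le Y\le2Z+2^{-K}r_i(j)$.

Let $Y_j$ be the sum of these variables over the rows. Then $\mathbb EY_j=\phi_j(u)$. By (11) and Minkowski's inequality, $\mathbb EY_j^k\le k!(2\bar\phi_j)^k$. Let $\hat\phi_j$ be the mean of $N$ independent copies. The variance bound follows from the case $k=2$.

For the tail bound we use Bernstein's inequality (Boucheron et al. 2013, Corollary 2.11). If $\mathbb E|Y|^k\le\frac12k!\,vc^{k-2}$ for all $k\ge2$, then the mean of $N$ independent copies deviates from $\mathbb EY$ by more than $x$ with probability at most $2\exp(-Nx^2/(2v+2cx))$. Take $v=8\bar\phi_j^2$, $c=2\bar\phi_j$, and $x=a\bar\phi_j$. $\square$

### A.5. Proof of Theorem 2

Call a stage *successful* if it ends with $\operatorname{res}_\lambda(u)\le\varepsilon$. We analyze one stage, assuming that the initial estimate was accurate and that all earlier stages were successful.

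**Outline of Proof.** **I.** The box $Q$ contains $u_\lambda$ well inside it. **II.** The shares stay bounded, which controls the curvature and the sampling error. **III.** Each phase reduces a penalized optimality gap by a factor of four in expectation. **IV.** A very small penalized gap forces a small residual in every coordinate. **V.** We count failures, rounds, and queries.

**I.** We first show that $\operatorname{res}_\lambda(u^0)\le1/5$.

In the first stage, $\phi_j(0)\ge\kappa^{-3}\ge2^{-K}$. By Lemma 2, the initial estimate is within a factor $e^{\pm1/10}$ of $\phi(0)$, except with probability at most $m\zeta^2$. Then $\|u^0\|\le1/40$, and the residual is at most $1/10+2/40$.

In a later stage, let $u$ be the preceding output and $\lambda'=(1+\alpha)\lambda$, so that $\lambda u^0=\lambda'u$. By (4), $\phi_j(u)\ge\kappa^{-4}e^{-2\varepsilon}\ge1000\beta$. Since $\alpha L=1/20$, inequality (8) gives $\|\log\phi(u^0)-\log\phi(u)\|\le1/10$. The residual is at most $\varepsilon+1/10$.

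By (4), it follows that $\lambda\|u^0-u_\lambda\|\le1/5$. Now put $\varepsilon_\lambda=L\sqrt{6\lambda}\ge\varepsilon$, and suppose that $6\varepsilon_\lambda<1/5$. Then the stage is not the first. Apply Theorem 1(b) with the accuracies $\varepsilon_\lambda$ and $\varepsilon_{\lambda'}\le1.5\varepsilon_\lambda$, for which the logarithmic parameter is at most $L$. This gives

$$
\lambda\|u^0-u_\lambda\|\le\lambda'\|u-u_{\lambda'}\|+\|\lambda'u_{\lambda'}-v^*\|+\|v^*-\lambda u_\lambda\|
\le\varepsilon+2\varepsilon_{\lambda'}+2\varepsilon_\lambda\le6\varepsilon_\lambda.
$$

In every case, the definition of $\Delta$ yields

$$
\|u^0-u_\lambda\|\le\Delta/2,\qquad8\varepsilon\le\lambda\Delta\le2/5,\qquad\Delta\le72L^2/\varepsilon. \tag{12}
$$

We also have

$$
\phi(u^0)\le e^{1/5}w,\qquad w_j\ge\kappa^{-4}/2,\qquad W:=w(V)\le2,\qquad\tfrac23w\le qe^{-\lambda x}\le\tfrac32w\ \text{ on }Q. \tag{13}
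$$

**II.** Call $x$ *safe* if $x\in Q$ and $\phi(x)\le25w$. The point $u^0$ is safe. Within distance $1/4$ of a safe point, Lemma 1(b) gives $\phi\le42w$. On the intersection of this ball with $Q$,

$$
\nabla^2F\preceq M\operatorname{diag}(w),\qquad M=84+\tfrac32\lambda. \tag{14}
$$

Suppose $x_t$ is safe. Since $2\Delta\tau\le1/4$, the points $y_t$, $\tilde x$, and $x_{t+1}$ all lie in the ball of radius $1/4$ around $x_t$. At $y_t$ we have $\bar\phi_j\le43w_j$. By Lemma 2, the error $e_t=\phi(y_t)-\hat\phi$ satisfies

$$
\mathbb Ee_{t,j}^2\le w_j^2,\qquad\Pr(|e_{t,j}|>\sqrt\eta\,w_j)\le\zeta^2.
$$

We analyze a modified run in which any coordinate with such a large error is replaced by its exact value. The two runs coincide unless a replacement occurs. In the modified run, conditionally on the past,

$$
|e_{t,j}|\le\sqrt\eta\,w_j,\qquad|\mathbb Ee_{t,j}|\le\zeta w_j. \tag{15}
$$

The second bound follows from unbiasedness and the Cauchy–Schwarz inequality.

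Call $j$ *flagged* if $\hat\phi_j>8w_j$. Shares at any two points of the ball differ by a factor of at most $e$. Throughout the ball, a flagged item therefore has $\phi_j>7w_j/e>\frac52w_j$, and an unflagged item has $\phi_j\le9ew_j\le25w_j$. A flagged item has the smallest possible displacement, $-1/4$, so its share does not increase, by Lemma 1(c). Hence $\phi(x_{t+1})\le25w$.

Next suppose that $x_{t,j}$ is within $1/4$ of the lower face $u^0_j-\Delta$. Lower this coordinate to the face and compare with $u^0$ using Lemma 1(b) and (c). This gives $\phi_j(x_t)\le e^{1/2}\phi_j(u^0)<\frac52w_j$, so $j$ is not flagged. Hence $x_{t+1}\in Q$, and by induction all the iterates are safe.

Finally, put $G_\theta(x)=F(x)+\theta|x-x_0|_w$. The segment from $\tilde x$ to $x_{t+1}$ only lowers flagged coordinates. Along it, $\partial_jF\ge\frac52w_j-\frac32w_j\ge\theta w_j$ for those coordinates. Therefore

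$$
G_\theta(x_{t+1})\le G_\theta(\tilde x). \tag{16}
$$

**III.** For $x\in Q$, define the penalized gap

$$
\mu(x,\theta)=\max_{x'\in Q}\{F(x)-F(x')-\theta|x'-x|_w\}\ge0.
$$

It is convex in $\theta$. We claim that the output $x^+$ of Phase$(x_0,\theta)$ satisfies

$$
\mathbb E\,\mu(x^+,\theta)\le\tfrac14\mu(x_0,\theta-8\eta)+3\zeta\Delta W. \tag{17}
$$

Let $\bar x$ minimize $G_{\theta+2\eta}$ over $Q$. Write $g_t=\nabla F(y_t)=\hat g_t+e_t$, $h_t=z_t-x_0$, and $d_t=z_{t+1}-z_t$. The formula for $\psi''$ gives

$$
\mathcal B(z_{t+1},z_t)\ge\sum_j\frac{w_jd_{t,j}^2}{2a_j},\qquad a_j=\max\{|h_{t,j}|,|h_{t+1,j}|\}+\zeta\Delta\le3\Delta. \tag{18}
$$

We have $M\tau\Delta\le84/8+3/5=11.1$. Since $\tilde x-y_t=\tau d_t$, inequalities (14) and (18) give

$$
F(\tilde x)\le F(y_t)+\langle g_t,\tilde x-y_t\rangle+34\tau\,\mathcal B(z_{t+1},z_t).
$$

By (16) and the convexity of $F$ and of the penalty,

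$$
G_\theta(x_{t+1})\le(1-\tau)G_\theta(x_t)+\tau\big[F(\bar x)+\langle g_t,z_{t+1}-\bar x\rangle+\theta|h_{t+1}|_w+34\,\mathcal B(z_{t+1},z_t)\big]. \tag{19}
$$

The optimality of $z_{t+1}$ gives the three-point inequality

$$
\langle\hat g_t,z_{t+1}-\bar x\rangle\le(\theta+\eta)\big(|\bar x-x_0|_w-|h_{t+1}|_w\big)+35\big[\mathcal B(\bar x,z_t)-\mathcal B(\bar x,z_{t+1})-\mathcal B(z_{t+1},z_t)\big].
$$

By (15), (18), and the inequality $\sqrt\eta|d|\le d^2/(2a)+\eta a/2$,

$$
\langle e_t,d_t\rangle\le\mathcal B(z_{t+1},z_t)+\tfrac\eta2\big(|h_t|_w+|h_{t+1}|_w\big)+\zeta\Delta W.
$$

The bracket in (19) is therefore at most

$$
G_{\theta+\eta}(\bar x)+35\big[\mathcal B(\bar x,z_t)-\mathcal B(\bar x,z_{t+1})\big]+\tfrac\eta2\big(|h_t|_w-|h_{t+1}|_w\big)+\zeta\Delta W+\langle e_t,z_t-\bar x\rangle.
$$

By (15), the last term has expectation at most $2\zeta\Delta W$. Also $h_0=0$, and

$$
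35\,\mathcal B(\bar x,z_0)\le35\log(1+2/\zeta)\,|\bar x-x_0|_w\le T\eta|\bar x-x_0|_w.
$$

Sum (19) over $t$ and divide by $\tau T\ge4$. Since $G_\theta(x_0)-G_\theta(x_T)\le\mu(x_0,\theta)$, we obtain

$$
\mathbb E\,G_\theta(x^+)\le\min_QG_{\theta+2\eta}+\tfrac14\mu(x_0,\theta)+3\zeta\Delta W.
$$

We have $\min_QG_\theta=F(x_0)-\mu(x_0,\theta)$, and the triangle inequality gives $\mu(x^+,\theta)\le G_\theta(x^+)-\min_QG_\theta$. Hence

$$
\mathbb E\,\mu(x^+,\theta)\le\mu(x_0,\theta)-\mu(x_0,\theta+2\eta)+\tfrac14\mu(x_0,\theta)+3\zeta\Delta W.
$$

Convexity in $\theta$ bounds the first difference by $\frac14[\mu(x_0,\theta-8\eta)-\mu(x_0,\theta)]$. This proves (17).

Initially, $\mu(u^0,0)\le\Delta\sum_j|\phi_j(u^0)-w_j|\le\Delta W$. Since $4^{-P}\le\zeta$ and $8P\eta=\varepsilon/8$, the output $u$ of the stage satisfies $\mathbb E\mu(u,\varepsilon/8)\le5\zeta\Delta W$. By Markov's inequality, with probability at least $1-\sqrt\zeta$,

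$$
\mu(u,\varepsilon/8)\le5\sqrt\zeta\,\Delta W. \tag{20}
$$

**IV.** Assume (20), and put $d=\varepsilon/(4M)$. Then $d\le1/4$, and $d\le\Delta/48$ by (12). If $u-d\mathbf e_j\in Q$ and $\partial_jF(u)>\varepsilon w_j/2$, then (14) gives

$$
\mu(u,\varepsilon/8)\ge w_jd\Big(\frac\varepsilon2-\frac\varepsilon8-\frac{Md}2\Big)=\frac{w_j\varepsilon^2}{16M}.
$$

This contradicts (20) when $C$ is large, because $M\Delta=O(L^2/\varepsilon)$ and $W/w_j\le4\kappa^4$. The same argument applies to upward moves. Using (13), we conclude that

$$
u-d\mathbf e_j\in Q\ \Rightarrow\ \phi_j(u)\le q_je^{-\lambda u_j+\varepsilon},\qquad
u+d\mathbf e_j\in Q\ \Rightarrow\ \phi_j(u)\ge q_je^{-\lambda u_j-\varepsilon}. \tag{21}
$$

Let $j$ maximize $u_j-u_{\lambda,j}$. If the maximum is positive, then $u-d\mathbf e_j\in Q$ by (12). Lemma 1(c) gives $\phi_j(u)\ge q_je^{-\lambda u_{\lambda,j}}$, so (21) bounds the maximum by $\varepsilon/\lambda$. The minimum is treated symmetrically. Thus $\|u-u_\lambda\|\le\varepsilon/\lambda\le\Delta/8$.

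It follows that all the points $u\pm d\mathbf e_j$ lie in $Q$. Then (21) says that the stage is successful.

**V.** There are $O(L^2)$ stages. Each has $P=O(\Lambda)$ phases of $T=O(\Lambda^2/\varepsilon)$ steps, so there are $O(\Lambda^5/\varepsilon)$ rounds. Each round makes $O(mKN)=O(m\Lambda^3/\varepsilon)$ queries to each row. The total failure probability is $O(L^2\sqrt\zeta+m\Lambda^5\zeta^2/\varepsilon)$. The implied constant grows only polynomially in $C$, so this is at most $\delta$ when $C$ is large.

If the last stage succeeds, then (4) and Theorem 1(b) give $\|\lambda_*u-v^*\|\le3\varepsilon$. Adding the residual gives $\|\log\phi(u)-\log b^*\|\le4\varepsilon$. $\square$

### A.6. Proof of Corollary 1

It suffices to obtain error $O(\varepsilon)$ for $\varepsilon\le1/20$. Query all singletons and discard the items of rank zero. Put $\Theta=m^2/\varepsilon$ and

$$
V_k=\{j:\Theta^k\le r(j)<\Theta^{k+1}\}.
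$$

Fix $j\in V_k$. Let $U=V_{k-1}\cup V_k\cup V_{k+1}$, and let $b'$ be the minimum-norm base of $r$ restricted to $U$. We claim that $b_j^*\le b_j'\le(1+\varepsilon)b_j^*$.

For the first inequality, put $T=\{l:b_l^*\le b_j'\}$, $T'=\{l\in U:b_l'\le b'_j\}$, and $X=T'\setminus T$. If $X$ were nonempty, then tightness and submodularity would give the contradiction

$$
b_j'|X|<b^*(X)\le r(T\cup T')-r(T)\le r(T')-r(T\cap T')\le b'(X)\le b_j'|X|.
$$

For the second inequality, put $T=\{l:b_l^*\le b_j^*\}$ and $T'=\{l\in U:b_l'<b_j'\}$. We have $r(j)\le r(T)\le mb_j^*\le mr(j)<\Theta^{k+2}$. So every item of $Z=T\setminus U$ has rank below $\Theta^{k-1}$, and

$$
r(Z)\le\varepsilon r(j)/m\le\varepsilon b_j^*.
$$

The set $X=(T\cap U)\setminus T'$ contains $j$, and

$$
b_j'|X|\le r(T'\cup X)-r(T')\le r(T\cap U)-r(T\cap T')\le b^*(T)-b^*(T\cap T')\le b_j^*|X|+r(Z).
$$

This proves the claim.

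Apply Theorem 2 in parallel to all the sets $U$, with uniform targets and $\delta=m^{-2}$. Sets of size one need no further work. Each item belongs to at most three of these sets, and each normalized instance has spread at most $m\Theta^3$. $\square$

### A.7. Proof of Corollary 2

Again it suffices to obtain error $O(\varepsilon)$ for $\varepsilon\le1/20$. The function $f$ is nondecreasing, and we may assume that $f(V)=1$. Put

$$
f'(S)=\frac{f(S)+\varepsilon|S|/m}{1+\varepsilon},\qquad r(S)=1-f'(V\setminus S).
$$

Then $r$ is a rank function, and with the uniform target we may take $\kappa=2m/\varepsilon$. Let $\rho'\ge1/m$ be the maximum density of $f'$. Since $b^*(S)\ge f'(S)$ for all $S$, we have $\max_jb_j^*\ge\rho'$.

Let $u$ be the output in Theorem 2, and put $X_k=\{j:u_j\le\min_lu_l+kL\}$. Since $e^L>m$, some integer $0\le k\le L/\varepsilon$ satisfies $|X_{k+1}|\le e^\varepsilon|X_k|$.

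For $j\in X_k$, Theorem 2 gives

$$
v_j^*\le\min_lv_l^*+6\varepsilon+\lambda_*L^2/\varepsilon\le\min_lv_l^*+7\varepsilon.
$$

Hence $\phi_j(u)\ge e^{-11\varepsilon}\rho'$. Taking complements in (7),

$$
f'(X_{k+1})\ge\sum_{j\in X_k}\phi_j(u)-\beta\ge(1-13\varepsilon)\rho'|X_{k+1}|.
$$

The maximum density of $f$ is at least $1/m$, so $X_{k+1}$ attains at least $1-14\varepsilon$ times that maximum. One more round evaluates all the lower level sets of $u$ and selects the best. $\square$

### A.8. Proof of Theorem 3

Let $\ell=8R^5$ and $\gamma=R^4$. Partition $V$ uniformly at random into blocks $P_1,\dots,P_R$ of size $\ell$, and put $C_a=P_a\cup\dots\cup P_R$. For $I\subseteq[R]$, define

$$
h_a(S)=|S\cap C_a|-|C_a|/2-\gamma,\qquad r_I(S)=|S|-\max\{0,\max_{a\in I}h_a(S)\}.
$$

This is the rank function of the nested matroid with the constraints $|S\cap C_a|\le|C_a|/2+\gamma$ for $a\in I$ (Chakrabarty, Chen, and Khanna 2021). Let $I_1$ consist of the odd indices and $R$, and let $I_2$ consist of the even indices and $R$. Put $r=r_{I_1}+r_{I_2}$.

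*The minimum-norm base.* Start with two vectors $x^1,x^2$ equal to $1/2+1/(8R)$ on $P_R$ and to $1/2$ elsewhere. For $0\le a\le R-2$, add $\frac12-\frac a{2(R-1)}$ to each coordinate in $P_{a+1}$ and subtract it from each coordinate in $P_a$, where $P_0=\emptyset$. Make this change in $x^1$ if $a$ is odd, and in $x^2$ if $a$ is even.

Each $x^i$ lies in $[0,1]^m$ and satisfies $x^i(C_a)=|C_a|/2+\gamma$ for $a\in I_i$. Hence $x^i(S)\le r_{I_i}(S)$ for all $S$. Equality holds for $V$, because $x^i(V)=m-h_i(V)$. It also holds for $P_R$, because $x^i(P_R)=\ell-h_R(P_R)$.

The sum $x^1+x^2$ equals $1+1/(4R)$ on $P_R$ and $1+1/(2(R-1))$ elsewhere. Its lower level sets are tight, so it is the minimum-norm base. Its two values have ratio at least $1+1/(5R)>e^{2\varepsilon}$. A successful algorithm therefore identifies $P_R$.

*What the queries reveal.* Fix the random bits of the algorithm. Simulate it by answering round $k$ with the function obtained from $r$ by dropping all indices $a>k+1$. This function depends only on $P_1,\dots,P_k$. Thus the queries of round $k$ are determined by $P_1,\dots,P_{k-1}$.

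Condition on these blocks and fix such a query $S$. By Hoeffding's inequality for sampling without replacement, the counts $|S\cap P_a|$ for $a\ge k$ are all within $R^3/2$ of their common mean, except with probability at most $2Re^{-R/16}$. When this happens, one of two cases holds.

- All the counts are at least $\ell/2$. Then $h_k(S)\ge h_{k+1}(S)\ge\dots\ge h_R(S)$.
- All the counts are at most $\ell/2+R^3$. Then $h_a(S)\le0$ for every $a\ge k$.

Each of $I_1$ and $I_2$ contains $k$ or $k+1$. In both cases, the dropped indices therefore do not affect $r(S)$.

By a union bound, the simulated and true runs agree except with probability at most $2Re^{-R/32}$. The simulated output depends only on $P_1,\dots,P_{R-2}$, so it identifies $P_R$ with probability at most $1/\binom{2\ell}{\ell}$. For large $R$, these two probabilities sum to less than $1/2$. Averaging over the random bits shows that the algorithm fails with probability greater than $1/2$ on some fixed partition. $\square$
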